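# A Short Proof of the Error Bound for Small-Block Krylov Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Wang, Hou and Wang state that the sequentially truncated higher-order SVD, computed by randomized Krylov iteration with small blocks, comes within a factor $(1+\varepsilon)\sqrt d$ of the best Tucker approximation. The known route to such bounds passes through two substantial matrix results: a reduction from small blocks to large blocks, and the convergence theory for large blocks. This article replaces both by one trace inequality and one moment of the Cauchy distribution. The resulting iteration count is explicit, and it does not depend on the dimensions or the order of the tensor. We also show that the printed statement needs a correction: the singular value gaps must be those of the matrices that generate the Krylov spaces. Without it, the statement fails for a $2\times5\times5$ tensor.

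## I. Introduction

Large multi-dimensional data sets are often compressed in the Tucker format before further processing. A standard tool is the *sequentially truncated higher-order SVD* (STHOSVD) [2], whose SVD steps can be accelerated by randomization [3]. Qin et al. [1] use *block Krylov iteration* (BKI) for this purpose, with a block size $b$ that may be smaller than the target rank $k$. Their main approximation theorem, [1, Theorem III.1], is the subject of this article. Its proof is deferred to supplementary material that we have not seen, and the authors point to [5], among others, for the matrix case.

The relevant matrix theory falls into two branches. The first treats large blocks, $b\ge k$. Musco and Musco [4] apply a crude approximation bound to a polynomial in the matrix, derive spectral and per-vector guarantees, and obtain the Frobenius bound by counting singular values near the threshold.

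The second branch treats small blocks. Meyer, Musco and Musco [5] regard the first Krylov iterates as a large starting block. They bound its angle to the dominant subspace through Gaussian concentration and anti-concentration, and then invoke [4]. Chen et al. [6] and Kressner and Shao [7] improve the exponent of the gap, using least singular values and determinants of random Krylov matrices, respectively. For low-rank approximation, both still rely on [4].

Here we estimate the Frobenius error directly. No spectral or per-vector bound, condition number, concentration inequality or union bound is needed. The contributions are as follows.

1) Firstly, we give a short, self-contained proof of the Frobenius bound for BKI with any block size $b\le k$.

2) Secondly, we deduce the tensor bound with a single use of Markov's inequality. The error factor and the success probability are those of [1], and $\log n_v$ in the iteration count improves to $\log r_v$.

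3) Thirdly, we settle which gaps are needed. **Read literally, [1, Theorem III.1] is false.** It measures gaps on the unfoldings of the input, whereas the algorithm iterates on truncated cores. We prove the theorem under each of the two ways of removing this mismatch. We also give a sufficient condition for the literal statement.

Several ingredients are borrowed. Isolating a singular direction by interpolation, with the block columns handling its $b-1$ neighbours, follows [5]. The Chebyshev filter is classical, and the special treatment of singular values near the threshold comes from [4]. The shifted trace identity (6) appears in the study of principal component analysis by Reiß and Wahl [8, Lemma 2.6]. Fractional moments are a familiar remedy for small random denominators [9], and are also used in [7]. The summation over modes follows [2], [3]. The simplification lies in combining these tools entry by entry through Lemma III.1.

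## II. Notations and Preliminaries

Write $[k]=\{1,\dots,k\}$, and let $e_l$ be the $l$-th coordinate vector. For a real matrix $A$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $AA^T$, and put
$$\sigma_l=\sqrt{\lambda_l},\qquad \tau_k(A)=\sum_{j>k}\lambda_j .$$
By the Eckart–Young theorem, $\tau_k(A)$ is the squared Frobenius distance from $A$ to the matrices of rank at most $k$.

For $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$, the mode-$v$ unfolding is $X_{(v)}$ and the mode-$v$ product is $\times_v$. Fix integers $1\le b_v\le r_v\le n_v$. Let $\hat{\mathcal X}_{\rm opt}$ be a best approximation of Tucker rank at most $(r_1,\dots,r_d)$, and put
$$\omega=\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F .$$
Throughout, $\varepsilon,\delta\in(0,1)$ and arithmetic is exact.

**Definition II.1 (Separation).** Let $1\le b\le k$ and $0<g\le1$. A matrix is *$(k,b,g)$-separated* if, for every $i\in[k]$, the set $[k]\setminus\{i\}$ splits into a set $N_i$ of size $b-1$ and a set $D_i$ of size $k-b$ such that
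$$|\lambda_l-\lambda_i|\ge g\lambda_l\qquad(l\in D_i).$$

The $b$-th order gap $g_{\min,b}(A)$ of [1], [5] is defined in the same way from the ratios $|\sigma_l-\sigma_i|/\sigma_l$. For each $i$ one discards the $b-1$ smallest ratios, and then takes the minimum of all that remain. It is set to $1$ when $b=k$. Since $|\lambda_l-\lambda_i|\ge\sigma_l|\sigma_l-\sigma_i|$, the matrix $A$ is $(k,b,g)$-separated whenever $0<g\le\min\{1,g_{\min,b}(A)\}$.

## III. Small-Block Randomized Tensor Approximation

### A. The Randomized Algorithm

**Algorithm 1 (R-STHOSVD-BKI [1]).** Set $\mathcal C^{(0)}=\mathcal X$. For $v=1,\dots,d$:

1. Let $A_v$ be the mode-$v$ unfolding of $\mathcal C^{(v-1)}$.
2. With $A=A_v$, $q=q_v$ and a fresh standard Gaussian matrix $G$ with $b_v$ columns, form
$$\mathcal K_q(A,G)=\operatorname{range}\,[AG,\ (AA^T)AG,\ \dots,\ (AA^T)^qAG].$$
3. Let $Z$ be an orthonormal basis of this space. Set $F_v=ZU$, where $U$ holds the top $r_v$ eigenvectors of $Z^TA_vA_v^TZ$, or all of them if there are fewer.
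4. Set $\mathcal C^{(v)}=\mathcal C^{(v-1)}\times_vF_v^T$.

Return $\hat{\mathcal X}=\mathcal C^{(d)}\times_1F_1\cdots\times_dF_d$.

By Ky Fan's maximum principle, Step 3 gives
$$\|(I-F_vF_v^T)A_v\|_F\le\|(I-P)A_v\|_F \tag{1}$$
for every orthogonal projector $P$ of rank at most $r_v$ whose range lies in the Krylov space.

### B. Theoretical Error Bound Analysis

All proofs are given in the Supplementary Material at the end of this article.

**Definition III.1 (Iteration count).** Put $Q(k,b,g)=k-b+2+m$, where
$$m=\left\lceil\frac{2(k-b)}{\sqrt\varepsilon}\log\frac1g+\frac4{\sqrt\varepsilon}\log\frac{4k}{\varepsilon\delta}\right\rceil .$$

**Theorem III.1 (Main theorem).** Let $q_v\ge Q(r_v,b_v,g_v)$ for all $v$, and assume one of the following.

- **(a)** Each $A_v$ is $(r_v,b_v,g_v)$-separated. Here $g_v$ and $q_v$ may depend on the earlier steps.
- **(b)** Each $X_{(v)}$ is $(r_v,b_v,g_v)$-separated, and Step 2 is run with $A=X_{(v)}$.

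Then, with probability at least $1-\delta$,
$$\|\mathcal X-\hat{\mathcal X}\|_F\le(1+\varepsilon)\sqrt d\,\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F. \tag{2}$$

**Remark III.1.** Part (a) keeps the algorithm of [1] and measures the gaps on the cores. Part (b) keeps the gaps of [1], at the cost of iterating on the larger, untruncated unfoldings. Since $r_v\le n_v$, in both cases
$$Q(r_v,b_v,g_v)=O\!\left(\frac{r_v-b_v}{\sqrt\varepsilon}\log\frac1{g_v}+\frac1{\sqrt\varepsilon}\log\frac{n_v}{\delta\varepsilon}\right)$$
with an absolute constant. This is the count in [1]. As usual, logarithms inside $O(\cdot)$ are read as at least $1$. Some such convention is necessary, because $b_v=1$ requires $q_v\ge r_v-1$ however close $g_v$ is to $1$.

The theorem rests on the following inequality and its consequence for matrices.

**Lemma III.1 (Trace inequality).** Let $\lambda_1\ge\dots\ge\lambda_n>0$ with $\lambda_k\ge1$, and let $1\le\mu\le2$. Let $P$ be the orthogonal projector onto the span of the vectors
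$$u_i=e_i+\sum_{j>k}t_{ij}e_j\in\mathbb R^n\qquad(i\in[k]).$$
Call a pair $i\le k<j$ *distant* if $\lambda_i>\mu$ or $\lambda_j<1$. Then
$$\sum_{l=1}^n\lambda_l(1-P_{ll})\le\mu\sum_{j>k}\lambda_j+2\sum_{(i,j)\text{ distant}}\lambda_i|t_{ij}|^{1/2}. \tag{3}$$

**Theorem III.2 (Matrix bound).** Let $A$ be $(k,b,g)$-separated, let $G$ be standard Gaussian with $b$ columns, and let $q\ge Q(k,b,g)$. Almost surely, $\mathcal K_q(A,G)$ has a subspace of dimension at most $k$ whose orthogonal projector $P$ satisfies
$$\|(I-P)A\|_F^2\le(1+\varepsilon+R)\,\tau_k(A), \tag{4}$$
where $R\ge0$ is a random variable with $\mathbb ER\le\varepsilon\delta$.

**Remark III.2.** In the application, each $t_{ij}$ is a multiple of a Cauchy variable. Its square has infinite mean, but $|t_{ij}|^{1/2}$ has finite mean. We can therefore take expectations in (3) term by term, and the dependence among the $t_{ij}$ plays no role.

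## IV. Related Discussions

The printed statement in [1] combines the unmodified algorithm with the gaps $g_{\min,b_v}(X_{(v)})$. Truncating one mode can close a gap in the next, and no number of iterations repairs this.

**Proposition IV.1.** Let $(r_1,r_2,r_3)=(1,2,2)$ and $(b_1,b_2,b_3)=(1,1,1)$. There is a tensor $\mathcal X\in\mathbb R^{2\times5\times5}$, with every $g_{\min,b_v}(X_{(v)})$ positive, for which Algorithm 1 violates (2) almost surely. This holds for every $\varepsilon\in(0,1)$ and every choice of $q_1,q_2,q_3$.

The printed statement does hold when the optimal error is too small to close the gaps.

**Corollary IV.1.** Let each $X_{(v)}$ be $(r_v,b_v,g_v)$-separated, and let $q_v\ge Q(r_v,b_v,g_v/2)$. Suppose that
$$6d\,\omega^2\le g_v\,\lambda_{r_v}(X_{(v)})$$
for every $v\ge2$ with $b_v<r_v$. Then the unmodified Algorithm 1 satisfies (2) with probability at least $1-\delta$.

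## V. Conclusions and Future Work

With its gap hypothesis corrected, the error bound for R-STHOSVD-BKI follows from $k$ explicit Krylov vectors, a trace inequality and a Cauchy moment. The argument concerns the Frobenius error only, which is all that the tensor theorem asserts. It does not address the spectral bounds of [4], [5] or the separate fixed-precision algorithm of [1]. It would be interesting to find an equally short argument with $k/b$ in place of $k-b$, as suggested by [6], [7].

## Supplementary Material

### A. Proof of Lemma III.1

Throughout, $i\le k<j$. The vector $w_j=e_j-\sum_it_{ij}e_i$ is orthogonal to every $u_i$. Hence
$$1-P_{ii}=\|(I-P)(e_i-u_i)\|^2\le\sum_jt_{ij}^2,\qquad P_{jj}=\|P(e_j-w_j)\|^2\le\sum_it_{ij}^2 .$$
Both left sides are at most $1$, and $\min\{1,\sum t^2\}\le\sum|t|^{1/2}$ for any finite family of reals. Therefore
$$1-P_{ii}\le\sum_j|t_{ij}|^{1/2},\qquad P_{jj}\le\sum_i|t_{ij}|^{1/2}. \tag{5}$$

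Since $\operatorname{trace}P=k$, we have $\sum_i(1-P_{ii})=\sum_jP_{jj}$. So the left side of (3) equals
$$\sum_j\lambda_j+\sum_i(\lambda_i-\mu)(1-P_{ii})+\sum_j(\mu-\lambda_j)P_{jj}. \tag{6}$$
In the second sum, a term with $\lambda_i\le\mu$ is nonpositive. In the third, a term with $\lambda_j\ge1$ is at most $(\mu-1)\lambda_j$. Apply (5) to the remaining terms of these two sums. Only distant pairs occur, and the total coefficient of $|t_{ij}|^{1/2}$ is at most $\max\{\lambda_i-\mu,0\}+\mu\le2\lambda_i$. ∎

### B. Proof of Theorem III.2

Let $n=\operatorname{rank}A$, and use the left singular vectors as coordinates on the range of $A$. Then $AA^T=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The rows of $AG$ are $\sigma_lz_l^T$, where the $z_l\in\mathbb R^b$ are independent standard Gaussian vectors. Suppose first that $n>k$.

*Step 1: the filter.* Define $\theta>0$ by $\cosh2\theta=\mu:=1+\varepsilon$. Since $\cosh\sqrt\varepsilon\le1+\varepsilon$, we have $\theta\ge\sqrt\varepsilon/2$. The choice of $m$ then gives
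$$e^{-m\theta}g^{-(k-b)}\le\left(\frac{\varepsilon\delta}{4k}\right)^2. \tag{7}$$
Rescale $A$ so that $\lambda_k=\cosh\theta$. The Chebyshev polynomial $T_m$ satisfies $|T_m|\le1$ on $[0,1]$ and $T_m(\cosh x)=\cosh mx$. For $i\le k<j$ we have $\lambda_j\le\cosh\theta\le\lambda_i$. A distant pair also has $\lambda_j<1$ or $\lambda_i>\cosh2\theta$, so it satisfies
$$\frac{|T_m(\lambda_j)|}{T_m(\lambda_i)}\le\max\left\{\frac1{\cosh m\theta},\frac{\cosh m\theta}{\cosh2m\theta}\right\}\le2e^{-m\theta}. \tag{8}$$

*Step 2: the vectors.* For $i\in[k]$, choose a unit vector $c_i\in\mathbb R^b$ orthogonal to the $b-1$ vectors $z_l$, $l\in N_i$, as a measurable function of those vectors alone. Put
$$p_i(x)=x^2\,T_m(x)\prod_{l\in D_i}\Big(1-\frac x{\lambda_l}\Big).$$
This polynomial has degree $Q(k,b,g)\le q$, so $p_i(AA^T)AGc_i$ lies in $\mathcal K_q(A,G)$. The $l$-th coordinate of this vector is $\sigma_lp_i(\lambda_l)\langle z_l,c_i\rangle$. It vanishes for $l\in N_i\cup D_i$, and it is almost surely nonzero for $l=i$. Dividing by the $i$-th coordinate gives a vector $u_i$ as in Lemma III.1, with
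$$t_{ij}=\frac{\sigma_jp_i(\lambda_j)}{\sigma_ip_i(\lambda_i)}\,\xi_{ij},\qquad \xi_{ij}=\frac{\langle z_j,c_i\rangle}{\langle z_i,c_i\rangle}.$$

*Step 3: the expectation.* Since $c_i$ is independent of $(z_i,z_j)$, the variable $\xi_{ij}$ is a ratio of independent standard normals. It is thus standard Cauchy, and
$$\mathbb E|\xi_{ij}|^{1/2}=\frac2\pi\int_0^\infty\frac{\sqrt x}{1+x^2}\,dx=\sqrt2 .$$
For $l\in D_i$ we have $|1-\lambda_j/\lambda_l|\le1$ and $|1-\lambda_i/\lambda_l|\ge g$. Also $\sigma_j\le\sigma_i$. By (8) and (7), every distant pair therefore satisfies
$$|t_{ij}|\le2\left(\frac{\lambda_j}{\lambda_i}\cdot\frac{\varepsilon\delta}{4k}\right)^2|\xi_{ij}|,\qquad\text{so}\qquad\mathbb E\,\lambda_i|t_{ij}|^{1/2}\le\frac{\varepsilon\delta}{2k}\lambda_j .$$
The left side of (3) is $\|(I-P)A\|_F^2$. Write the last term of (3) as $R\,\tau_k(A)$. Then (4) holds, and summing over $i$ and $j$ gives $\mathbb ER\le\varepsilon\delta$.

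Finally, let $n\le k$. Carry out Step 2 for $i\in[n]$, using $N_i\cap[n]$ and $D_i\cap[n]$ and omitting the factor $x^2T_m(x)$. This gives $u_i=e_i$. So the Krylov space is the whole range of $A$, and (4) holds with $R=0$. ∎

### C. Proof of Theorem III.1

Put $E_v=\|(I-F_vF_v^T)A_v\|_F^2=\|\mathcal C^{(v-1)}\|_F^2-\|\mathcal C^{(v)}\|_F^2$. The tensor $\hat{\mathcal X}$ is an orthogonal projection of $\mathcal X$ and has the same norm as $\mathcal C^{(d)}$. Hence
$$\|\mathcal X-\hat{\mathcal X}\|_F^2=\|\mathcal X\|_F^2-\|\mathcal C^{(d)}\|_F^2=\sum_vE_v. \tag{9}$$

We have $A_v=X_{(v)}W_v$, where $W_v$ is a Kronecker product of earlier factors and identity matrices, and so has orthonormal columns. It follows that $\|(I-P)A_v\|_F\le\|(I-P)X_{(v)}\|_F$ for every $P$, and that
$$\tau_{r_v}(A_v)\le\tau_{r_v}(X_{(v)})\le\omega^2 .$$
The last inequality holds because the mode-$v$ unfolding of $\hat{\mathcal X}_{\rm opt}$ has rank at most $r_v$.

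Condition on the earlier steps, and apply Theorem III.2 to $A_v$ in case (a) or to $X_{(v)}$ in case (b). Together with (1), both cases give
$$E_v\le(1+\varepsilon+R_v)\,\omega^2,\qquad R_v\ge0,\qquad\mathbb ER_v\le\varepsilon\delta. \tag{10}$$
By Markov's inequality, $\sum_vR_v\le d\varepsilon$ with probability at least $1-\delta$. On this event, (9) is at most $d(1+2\varepsilon)\omega^2\le d(1+\varepsilon)^2\omega^2$. ∎

### D. Proof of Proposition IV.1

Let $\eta=1/10$ and $J_{st}=e_se_t^T-e_te_s^T\in\mathbb R^{5\times5}$. Define
$$\mathcal X(1,:,:)=J_{12}+\eta J_{45},\qquad\mathcal X(2,:,:)=\eta J_{13}.$$
For $v=2,3$ we have $X_{(v)}X_{(v)}^T=\operatorname{diag}(1+\eta^2,1,\eta^2,\eta^2,\eta^2)$, so both gaps are positive. In the first mode $b_1=r_1$. Keeping only the term $J_{12}$ gives a tensor of Tucker rank $(1,2,2)$, so $\omega\le2\eta$. The right side of (2) is therefore less than $4\sqrt3\,\eta<1$.

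Whatever unit vector $F_1$ is computed, $A_2$ is a linear combination of the two slices and is thus skew-symmetric. Every nonzero eigenvalue of $A_2A_2^T$ then has multiplicity at least two.

A Krylov space with one starting vector lies in the span of the projections of that vector onto the eigenspaces. So $\|F_2^TA_2\|_F^2$ is at most the sum of the *distinct* eigenvalues of $A_2A_2^T$. That sum is at most $\frac12\|A_2\|_F^2\le\frac12\|\mathcal X\|_F^2$. By (9),
$$\|\mathcal X-\hat{\mathcal X}\|_F^2\ge\tfrac12\|\mathcal X\|_F^2=1+2\eta^2>1. \qquad\blacksquare$$

The failure is not caused by a shortage of vectors in Step 3. Almost surely $F_1=(\alpha,\beta)^T$ has $\alpha\ne0$, and then $A_2A_2^T$ has the two distinct nonzero eigenvalues $\alpha^2+\beta^2\eta^2$ and $\alpha^2\eta^2$. So for $q_2\ge1$, the second Krylov space almost surely has dimension $2=r_2$.

### E. Proof of Corollary IV.1

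Call step $v$ *good* if $A_v$ is $(r_v,b_v,g_v/2)$-separated. This is determined by the earlier steps. Take $R_v$ as in (10) at good steps, and $R_v=0$ otherwise. As before, $\sum_vR_v\le d\varepsilon$ with probability at least $1-\delta$. It suffices to show that on this event every step is good.

Step $1$ is good, and so is every step with $b_v=r_v$. Consider any other $v$, and suppose that all earlier steps are good. The matrix $X_{(v)}X_{(v)}^T-A_vA_v^T$ is positive semidefinite, with trace
$$\sum_{u<v}E_u\le3d\,\omega^2\le\tfrac12g_v\lambda_{r_v}(X_{(v)}).$$
Write $\lambda_l$ and $\lambda_l'$ for the eigenvalues belonging to $X_{(v)}$ and $A_v$, respectively. Weyl's inequality gives $0\le\lambda_l-\lambda_l'\le\frac12g_v\lambda_{r_v}$ for all $l$. Hence, for $i\in[r_v]$ and $l\in D_i$,
$$|\lambda_l'-\lambda_i'|\ge g_v\lambda_l-\tfrac12g_v\lambda_{r_v}\ge\tfrac12g_v\lambda_l' .$$
Thus step $v$ is good. ∎
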